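# Multiple Source Adaptation from an Unlabeled Sample: Optimal Rates in Rényi Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the optimal guarantees for multiple source adaptation when the target distribution $P$ is seen only through $n$ unlabeled points. We first study the underlying problem of estimating $P$ in Rényi divergence from $k$ arbitrary source distributions. We show that Laplace's rule of succession returns a mixture $\widehat Q$ with $\mathrm E\,D_{2-1/\alpha}(P\|\widehat Q)\le D_\alpha(P\|\mathcal Q)+\log\frac{n+k}{n+1}$ for every $P$ and every $\alpha\ge1$, where $\mathcal Q$ is the class of mixtures. No estimator can improve the order $2-1/\alpha$. We then derive the minimax adaptation loss over bounded convex losses, up to a factor depending only on $\alpha$. If the source hypotheses have loss $\epsilon$, the best guarantee independent of $k$ scales as $\epsilon^{(\alpha-1)/(2\alpha-1)}$, compared with $\epsilon^{(\alpha-1)/\alpha}$ for a known target, and $k$ unlabeled points suffice to attain it. Finally, when $P$ is a mixture, we give an estimator with the optimal risk $O(\alpha k/n)$ at every order $\alpha$. No result requires bounded density ratios or identifiable mixture weights.

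## 1 Introduction

Predictors are often trained separately on several domains and then used on a new one. The labeled training data may no longer be available at that point, while unlabeled points from the new domain are easy to collect. The learner must decide from these points how to combine the predictors.

The theory of this *multiple source adaptation* problem is due to Mansour, Mohri and Rostamizadeh [16, 17]. The learner is given $k$ source distributions $Q_i$ and hypotheses $h_i$, each with loss at most $\epsilon$ on its own source. Let $\rho$ be the exponential of the order-$\alpha$ Rényi divergence from the target $P$ to the closest mixture of the sources. It is shown in [17] that some distribution weighted combination of the $h_i$ has target loss at most $(\rho\epsilon)^{(\alpha-1)/\alpha}$.

Two ways of choosing the weights are given there. The first minimizes the Rényi divergence and needs the probabilities $P(x)$. The second needs no information about $P$, but uses a fixed point that depends on the labeling function. Later algorithms compute the weights from labeled source data [10, 6] or labeled target data [15]. These results do not say what can be achieved with an unlabeled target sample alone.

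Behind this question is a basic problem of statistics: how well can a mixture of $k$ given distributions be learned in Rényi divergence? For the relative entropy, which is the case $\alpha=1$, the classical analysis assumes bounded density ratios [14]. Averaging the predictions of a universal portfolio [7, 8] removes this assumption at the cost of a logarithmic factor. Only recently did Compton, Lugosi, Mourtada, Qian and Zhivotovskiy [5] obtain the rate $k/n$ for arbitrary components, with the optimal dependence on the confidence, when $P$ is itself a mixture. The adaptation bounds of [17], however, need an order $\alpha>1$ and allow targets that are not mixtures. For $\alpha=2$, the optimal rate is known when the components are point masses [12]. We know of no comparable result for arbitrary components.

This paper answers both questions. Our first result concerns the posterior mean $\widehat Q$ under the uniform prior on the mixture weights. With $d_\alpha=\exp D_\alpha$, we prove that
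$$\mathrm E\,d_{2-1/\alpha}(P\|\widehat Q)\le\frac{n+k}{n+1}\,d_\alpha(P\|\mathcal Q)$$
for all sources, all targets and all $\alpha\in[1,\infty]$. In particular, every mixture is learned with $\chi^2$ risk at most $(k-1)/(n+1)$, exactly the classical bound for an alphabet of size $k$. We also show that the change of order from $\alpha$ to $2-1/\alpha$ is unavoidable.

Our second result identifies the minimax adaptation loss. For $\rho\ge2$, up to a factor depending only on $\alpha$, it is
$$r=\min\Big\{1,\ (k\rho\epsilon)^{\frac{\alpha-1}{\alpha}},\ \Big(\frac{n+k}{n+1}\,\rho\epsilon\Big)^{\frac{\alpha-1}{2\alpha-1}}\Big\}.\tag{1}$$
It is attained by a distribution weighted combination that can be approximated in polynomial time and does not depend on $\alpha$, $\rho$ or $\epsilon$. The lower bound holds for every learner, already for classification with noisy labels. Sampling the target is thus strictly weaker than knowing it. For bounded density ratios and many sources, the optimal loss changes from $\rho\epsilon$ to $\sqrt{\rho\epsilon}$.

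Our third result covers the orders above two. If $P$ is a mixture, we show that it can be estimated with $\mathrm E\,D_\alpha(P\|\widehat Q)=O(\alpha k/n)$, which is optimal for $n\ge\alpha^2k$. Estimators that return a mixture cannot achieve this rate.

Several of our tools have earlier origins. The posterior mean is Cover's universal portfolio [7], and shrinking the simplex toward a point is the device used by Blum and Kalai [2] to bound its cumulative regret. We differentiate their inequality to control a single prediction. Leave-one-out analyses of density estimators appear in [3, 9, 18]. The estimator for higher orders uses a variant of Lewis weights [13, 4].

Section 2 fixes the notation. Section 3 proves the first two results, including the lower bounds. Section 4 treats divergences of higher order.

## 2 Preliminaries

### 2.1 Adaptation with an Unlabeled Target Sample

Let $\mathcal X$ be the input space and $f$ the unknown target function. We take $\mathcal X$ finite. No upper bound depends on its size, and the extension to general spaces is given in Section 4.2. Predictions lie in a convex set. The loss $L$ takes values in $[0,1]$ and is convex in its first argument. We write $\mathcal L_P(h,f)=\mathrm E_{x\sim P}[L(h(x),f(x))]$.

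The learner receives distributions $Q_1,\dots,Q_k$, hypotheses $h_1,\dots,h_k$ with $\mathcal L_{Q_i}(h_i,f)\le\epsilon$, and $n$ independent points drawn from $P$. It receives no labels.

Let $\Delta$ be the simplex of $\mathbb R^k$, let $Q_\lambda=\sum_i\lambda_iQ_i$, and let $\mathcal Q=\{Q_\lambda:\lambda\in\Delta\}$. We assume that the supports of the sources cover $\mathcal X$, since a target with mass outside them has infinite divergence from $\mathcal Q$. For $z\in\Delta$ with positive entries, the *distribution weighted combination* of [16] is
$$h_z(x)=\sum_{i=1}^k\frac{z_iQ_i(x)}{Q_z(x)}\,h_i(x).$$

### 2.2 Rényi Divergence

Logarithms are natural. For $1<\alpha<\infty$, let
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_xP^\alpha(x)\,Q^{1-\alpha}(x),\qquad d_\alpha(P\|Q)=e^{D_\alpha(P\|Q)}.$$
The limit $D_1$ is the relative entropy, and $d_\infty(P\|Q)=\max_xP(x)/Q(x)$. The divergence is non-decreasing in $\alpha$, and $d_2-1$ is the $\chi^2$ divergence. We set $d_\alpha(P\|\mathcal Q)=\min_\lambda d_\alpha(P\|Q_\lambda)$ and use throughout the abbreviations
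$$\gamma=1-\frac1\alpha,\qquad\beta=2-\frac1\alpha=1+\gamma,\qquad\kappa=\frac{n+k}{n+1}.$$
For $\alpha=\infty$, expressions in $\alpha$ are read as limits. We need two facts from [17], which follow from Hölder's inequality and from the convexity of $L$.

**Lemma 1 ([17])** *For all $P$, $Q$, $h$ and $\alpha\in(1,\infty]$, we have $\mathcal L_P(h,f)\le(d_\alpha(P\|Q)\,\mathcal L_Q(h,f))^\gamma$. Moreover, $\mathcal L_{Q_z}(h_z,f)\le\epsilon$ for every $z$.*

## 3 Adaptation Guarantees from a Target Sample

### 3.1 The Laplace Rule

Given points $x_1,\dots,x_n$, the *Laplace rule* returns
$$\widehat\lambda=\frac{\int_\Delta\mu\,\prod_{t=1}^nQ_\mu(x_t)\,d\mu}{\int_\Delta\prod_{t=1}^nQ_\mu(x_t)\,d\mu},\qquad\widehat Q=Q_{\widehat\lambda}.$$
When the sources have disjoint supports, this is the usual add-one estimate. Our analysis rests on the following deterministic inequality.

**Lemma 2** *Let $x_1,\dots,x_{n+1}$ be any points, and let $\widehat Q_{-t}$ be the output of the Laplace rule on all of them except $x_t$. Then, for every $\lambda\in\Delta$,*
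$$\sum_{t=1}^{n+1}\frac{Q_\lambda(x_t)}{\widehat Q_{-t}(x_t)}\le n+k.$$

**Proof:** Let $F(\mu)=\prod_tQ_\mu(x_t)$, and let $F_{-t}$ be the same product without its $t$th factor. For $0\le\eta<1$, the map $\mu\mapsto(1-\eta)\mu+\eta\lambda$ sends $\Delta$ into itself and multiplies volumes by $(1-\eta)^{k-1}$. Since $F\ge0$,
$$(1-\eta)^{k-1}\int_\Delta F\big((1-\eta)\mu+\eta\lambda\big)\,d\mu\le\int_\Delta F(\mu)\,d\mu.$$
The left side is a polynomial in $\eta$, and equality holds at $\eta=0$. Its derivative at zero is therefore non-positive:
$$-(k-1)\int_\Delta F+\sum_{t=1}^{n+1}\int_\Delta\big(Q_\lambda(x_t)-Q_\mu(x_t)\big)F_{-t}(\mu)\,d\mu\le0.$$
Since $Q_\mu(x_t)F_{-t}(\mu)=F(\mu)$, this reads $\sum_tQ_\lambda(x_t)\int F_{-t}\le(n+k)\int F$. The lemma follows because $\widehat Q_{-t}(x_t)=\int F/\int F_{-t}$. ∎

If the points are drawn independently from $P$, the $n+1$ terms have the same expectation. Thus, for every $P$ and every $\lambda$,
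$$\mathrm E\,\mathop{\mathrm E}_{x\sim P}\Big[\frac{Q_\lambda(x)}{\widehat Q(x)}\Big]\le\kappa.\tag{2}$$
The mixture closest to $P$ in relative entropy satisfies this inequality with $1$ in place of $\kappa$. That is the optimality condition for log-optimal portfolios [1]. Inequality (2) shows that a sample loses only the factor $\kappa$.

The rule needs only the values $Q_i(x_t)$, up to a common factor for each $t$. The proof of Lemma 2 never uses the normalization of the sources, so we may apply it with an added point at which only $Q_i$ is positive. This gives $\widehat\lambda_i\ge1/(n+k)$. Since the posterior is log-concave, sampling approximates all the weights to relative error $\eta$ in time polynomial in $n$, $k$ and $1/\eta$ (see [11]). Such an error multiplies the bound (2) by at most $1/(1-\eta)$.

### 3.2 Arbitrary Target Distribution

The next lemma converts (2) into a bound on a Rényi divergence.

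**Lemma 3** *Let $\alpha\in[1,\infty]$, let $d_\alpha(P\|Q)$ be finite, and let $Q'$ be positive everywhere. Then,*
$$d_\beta(P\|Q')\le d_\alpha(P\|Q)\ \mathrm E_{P}[Q/Q'].$$

**Proof:** For $1<\alpha<\infty$, Hölder's inequality with exponents $\alpha$ and $1/\gamma$ gives
$$d_\beta^\gamma(P\|Q')=\mathrm E_P\Big[\Big(\frac PQ\Big)^\gamma\Big(\frac Q{Q'}\Big)^\gamma\Big]\le\Big(\mathrm E_P\Big[\Big(\frac PQ\Big)^{\alpha-1}\Big]\Big)^{1/\alpha}\Big(\mathrm E_P\Big[\frac Q{Q'}\Big]\Big)^\gamma.$$
The first factor on the right is $d_\alpha^\gamma(P\|Q)$. For $\alpha=\infty$, use $P\le d_\infty(P\|Q)\,Q$. For $\alpha=1$, use $\mathrm E_P\log(Q/Q')\le\log\mathrm E_P[Q/Q']$. ∎

**Theorem 4** *For any sources, any target $P$ and any $\alpha\in[1,\infty]$, the Laplace rule satisfies*
$$\mathrm E\,d_{2-1/\alpha}(P\|\widehat Q)\le\frac{n+k}{n+1}\,d_\alpha(P\|\mathcal Q).$$
*In particular, if $P\in\mathcal Q$, then $\mathrm E\,\chi^2(P\|\widehat Q)\le\frac{k-1}{n+1}$.*

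**Proof:** Apply Lemma 3 with $Q'=\widehat Q$ and with $Q$ the mixture attaining $d_\alpha(P\|\mathcal Q)$, and use (2). The last statement is the case $\alpha=\infty$. ∎

Jensen's inequality gives the logarithmic form stated in the abstract. The constant is asymptotically optimal: for point masses, the minimax $\chi^2$ risk is $(1+o(1))(k-1)/n$ as $n\to\infty$ [12]. We can now derive the adaptation guarantee.

**Theorem 5** *For any target $P$ and any $\alpha\in(1,\infty]$,*
$$\mathrm E\,\mathcal L_P(h_{\widehat\lambda},f)\le\Big(\frac{n+k}{n+1}\,d_\alpha(P\|\mathcal Q)\,\epsilon\Big)^{\frac{\alpha-1}{2\alpha-1}}.$$
*If $P\in\mathcal Q$, then also $\mathrm E\,\mathcal L_P(h_{\widehat\lambda},f)\le\epsilon+\sqrt{\epsilon(k-1)/(n+1)}$. Finally, if $d_\alpha(P\|\mathcal Q)\le\rho$, the weights $z_i=\frac12(\widehat\lambda_i+\frac1k)$ satisfy $\mathrm E\,\mathcal L_P(h_z,f)\le2r$, with $r$ as in (1).*

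**Proof:** By Lemma 1 at order $\beta$, we have $\mathcal L_P(h_{\widehat\lambda},f)\le(d_\beta(P\|\widehat Q)\,\epsilon)^{\gamma/\beta}$, where $\gamma/\beta=\frac{\alpha-1}{2\alpha-1}$. Jensen's inequality and Theorem 4 give the first bound.

Let $\ell(x)=L(h_{\widehat\lambda}(x),f(x))$, so that $\sum\widehat Q\ell^2\le\sum\widehat Q\ell\le\epsilon$. By the Cauchy-Schwarz inequality, $\sum(P-\widehat Q)\ell\le(\epsilon\,\chi^2(P\|\widehat Q))^{1/2}$. Taking expectations gives the second bound.

For the third, $Q_z\ge\widehat Q/2$ implies $d_\beta(P\|Q_z)\le2d_\beta(P\|\widehat Q)$. Likewise, $Q_z\ge Q_\lambda/(2k)$ for all $\lambda$ implies $d_\alpha(P\|Q_z)\le2k\rho$. Apply Lemma 1 at both orders. ∎

Averaging independent estimates gives a guarantee with high probability.

**Corollary 6** *Let $m=\lceil8\log(1/\delta)\rceil\le n$, and let $\bar\lambda$ be the average of the Laplace weights of $m$ disjoint blocks of $\lfloor n/m\rfloor$ points. For any $P$ and $\alpha\in(1,\infty]$, with probability at least $1-\delta$,*
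$$\mathcal L_P(h_{\bar\lambda},f)\le\big(8(1+km/n)\,d_\alpha(P\|\mathcal Q)\,\epsilon\big)^{\frac{\alpha-1}{2\alpha-1}}.$$

**Proof:** Let $Q$ attain $d_\alpha(P\|\mathcal Q)$. Call a block good if its estimate satisfies $\mathrm E_P[Q/\widehat Q]\le4(1+km/n)$. By (2) and Markov's inequality, each block is good with probability at least $3/4$. By Hoeffding's inequality, at least half are good with probability at least $1-\delta$. In that case $Q_{\bar\lambda}$ is at least half the average of the good estimates, so $\mathrm E_P[Q/Q_{\bar\lambda}]\le8(1+km/n)$ by convexity. Lemmas 3 and 1 complete the proof. ∎

### 3.3 Lower Bounds

This section shows that the rate (1) is optimal. We use the loss
$$L(a,y)=\tfrac12(|y|-ay),\qquad a,y\in[-1,1].\tag{3}$$
It is the excess classification error of predicting $+1$ with probability $(1+a)/2$ when the label has conditional mean $y$.

**Theorem 7** *Let $L$ be the loss (3), and let $\alpha\in(1,\infty]$, $k\ge2$, $n\ge0$, $\rho\ge2$ and $\epsilon>0$. There are sources and hypotheses with the following property. For every randomized learner, there are $f$ and $P$ with $\max_i\mathcal L_{Q_i}(h_i,f)\le\epsilon$ and $d_\alpha(P\|\mathcal Q)\le\rho$ such that its output $h$ satisfies*
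$$\mathrm E\,\mathcal L_P(h,f)\ge\gamma r/648.$$

**Proof:** The sources will be the rows and columns of a grid, and the learner will be unable to tell which of two crossing sources to trust.

*Parameters.* Let $K=\lfloor k/2\rfloor\ge k/3$, and set
$$m=\max\{1,\lfloor Kr/\kappa\rfloor\},\qquad b_0=\min\{1/2,K\epsilon/m\},\qquad p=\gamma r/72.$$
Then $Kr/(2\kappa)\le m\le K$. We claim that $(\rho b_0)^\gamma\ge r/3$. This is clear if $b_0=1/2$. Otherwise $b_0=K\epsilon/m$. If $m=1$, the claim follows from $r\le(k\rho\epsilon)^\gamma$. If $m>1$, then $\rho b_0\ge\kappa\rho\epsilon/r$, and it follows from $r^{1+\gamma}\le(\kappa\rho\epsilon)^\gamma$.

Fix a rational $b\in[b_0/2,b_0]$. The claim and the inequality $\kappa\min\{n,K\}\le K+k\le4K$ give
$$p\le\frac\gamma{12}(\rho b)^\gamma,\qquad2p\min\{n,K\}\le m.\tag{4}$$

*Sources and labels.* Let $\mathcal X$ be a $K\times K$ grid of cells with $N$ points each, where $N$ is large and $bN$ is an integer. A *line* is a row or a column. For each line $\ell$, let $Q_\ell$ be uniform on $\ell$. Let $h_\ell$ be the constant $+1$ for a row and $-1$ for a column. If $k$ is odd, repeat one source.

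In each cell, reserve two disjoint sets of $bN$ points, one for each line through the cell. Let $H_\ell$ be the union of the sets reserved for $\ell$. Given a set $I$ of $m$ lines, let $f=h_\ell$ on $H_\ell$ for $\ell\in I$, and let $f=0$ elsewhere. On its own line, a hypothesis incurs loss only at points reserved for crossing lines of $I$. Its loss is thus at most $mb/K\le\epsilon$.

*Target.* Let $U\in\mathcal Q$ be uniform on $\mathcal X$, let $Q_I$ be the average of the $Q_\ell$ over $\ell\in I$, and let $U_I$ be uniform on $\bigcup_{\ell\in I}H_\ell$. Then $U_I\le Q_I/b$, and these two distributions give each cell the same mass. Define
$$P=pU_I+P_0,\qquad P_0=\begin{cases}(1-p)U&\text{if }n<K,\\U-pQ_I&\text{if }n\ge K.\end{cases}$$
Since $Q_I\le(2K/m)U$, (4) shows that $0\le P_0\le U$ in both cases.

Let $Q=\frac34U+\frac14Q_I\in\mathcal Q$. If a measure $\nu\le cQ$ has mass at most one, then $\|\nu/Q\|_{L^\alpha(Q)}\le c^\gamma$. Hence
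$$d_\alpha^\gamma(P\|Q)=\|P/Q\|_{L^\alpha(Q)}\le(4/3)^\gamma+p(4/b)^\gamma\le\Big(1-\frac\gamma3\Big)\rho^\gamma+\frac\gamma3\rho^\gamma=\rho^\gamma,$$
where we used (4), $\rho\ge2$ and $(2/3)^\gamma\le1-\gamma/3$.

*The learner's loss.* Choose $I$ uniformly at random, and permute each cell independently and uniformly. The permutations leave the sources and hypotheses unchanged. Draw a test point from $U_I$ by choosing $\ell\in I$, then a line $\ell'$ crossing $\ell$, then a point of $H_\ell$ in their common cell.

The sample and the test point consist of distinct points with probability $1-O(1/N)$. Because of the permutations, we may replace their positions within the cells by independent uniform positions, at a cost of $O(1/N)$ in total variation. Only their cells then carry information.

With probability $1-\frac{m-1}{2K-1}\ge\frac12$, we have $\ell'\notin I$. On this event, pair the triple $(I,\ell,\ell')$ with $(I\setminus\{\ell\}\cup\{\ell'\},\ell',\ell)$. The two triples are equally likely and have the same test cell, but opposite test labels.

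If $n\ge K$, the cells of the sample are uniform under both triples. If $n<K$, their two joint laws differ in total variation by at most $np/m\le1/2$. Since $L(a,1)+L(a,-1)=1$, the two expected test losses sum to at least $1/2$. Therefore
$$\mathrm E\,\mathcal L_P(h,f)\ge p\,\big(1/8-O(1/N)\big)\ge p/9$$
for large $N$. Some choice of $I$ and of the permutations has at least this expected loss. ∎

The case $n=0$ shows that the weights in the unknown-target theorem of [17] must depend on the labels in general.

The choice of loss matters. If $L$ is a metric, any $g$ with $\mathcal L_{Q_i}(h_i,g)\le\epsilon$ for all $i$ has loss at most $2\epsilon$ on every source, so a learner can do better by examining the hypotheses. However, Theorem 7 still holds for the absolute loss if the learner outputs $\sum_iw_i(x)h_i(x)$ with weights $w(x)\in\Delta$ computed from the sources and the sample only. To see this, take $f=0$ and let $h_j$ be the indicator of $\bigcup_{\ell\in I\setminus\{j\}}H_\ell$. The two paired losses become $1-w_\ell(x)$ and $1-w_{\ell'}(x)$, whose sum is again at least one.

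The order in Theorem 4 is also optimal, even for estimators that do not return a mixture.

**Theorem 8** *Let $\alpha\in(1,\infty]$ and $t>\gamma$. For all $k$ and $n$, there are $k$ sources such that, for every estimator $\widehat Q$, some $P$ with $d_\alpha(P\|\mathcal Q)\le2^{1/\gamma}$ satisfies*
$$d_{1+t}(P\|\widehat Q)\ge\tfrac16\lfloor k^{1/\gamma}\rfloor(2k)^{-1/t}$$
*with probability at least $1/2$. The right side does not depend on $n$ and tends to infinity with $k$.*

**Proof:** Let $a=\lfloor k^{1/\gamma}\rfloor$. Take sources that are uniform on disjoint blocks of $N$ points, with $N$ a large multiple of $a$. Choose a random block, and a random subset $H$ of it of size $N/a$. Let $P$ spread mass $1/k$ uniformly on $H$ and on each of the other blocks. Use mixture weights proportional to $a^\gamma$ for the chosen block and to $1$ for the others. A direct computation gives $d_\alpha^\gamma(P\|Q_\lambda)=(k-1+a^\gamma)/k\le2$.

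Let $H'$ consist of the points of $H$ outside the sample. For large $N$, $P(H')\ge1/(2k)$. As $N\to\infty$, the sample has no repetitions with probability $1-o(1)$. Given such a sample, each block is the chosen one with probability $(1+o(1))/k$. An unsampled point of the chosen block lies in $H$ with probability at most $1/a$.

Thus $\mathrm E\,\widehat Q(H')\le(1+o(1))/(ka)$, and $\widehat Q(H')\le3/(ka)$ with probability at least $1/2$. On that event, Jensen's inequality gives
$$d_{1+t}^t(P\|\widehat Q)\ge P(H')^{1+t}\,\widehat Q(H')^{-t}\ge(a/6)^t/(2k).$$
The same probability bound holds for some fixed $H$. ∎

## 4 Divergences of Higher Order

By Theorem 8, no bound like that of Theorem 4 holds above order two for arbitrary targets. This section assumes $P\in\mathcal Q$ and obtains the optimal rate at every order. Since Theorem 4 covers $\alpha\le2$, we take $\alpha\ge2$ in Sections 4.1 and 4.2. We write $s=\alpha-1$.

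Above order two, the estimator has to leave the class $\mathcal Q$. Indeed, let $Q_i$ put mass $1/(2n)$ on a point of its own and the rest on a common point, and let $P=Q_i$ for a uniform $i$. With probability at least $1/2$, the sample contains only the common point. Any mixture gives weight at most $2/k$ to half of the sources. An estimator with values in $\mathcal Q$ therefore has risk at least
$$\frac1{4s}\log\Big(1+\frac{(k/2)^s-1}{2n}\Big).$$
For fixed $\alpha$, $k\ge4$ and $n\ge k^s$, this is of order $k^{\alpha-1}/n$.

### 4.1 Reweighted Projections

Let $V$ be the linear span of the sources. For a positive function $q$ on $\mathcal X$, let $\Pi_q$ be the orthogonal projection matrix onto $\{v/\sqrt q:v\in V\}$, and let $w_q(x)=\Pi_q(x,x)>0$. Since $\Pi_q$ is a projection of rank at most $k$,
$$\sum_xw_q(x)\le k,\qquad\sum_y\Pi_q(x,y)^2=w_q(x),\qquad\Pi_q(x,y)^2\le w_q(x)w_q(y).\tag{5}$$
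The following lemma adapts the construction of Lewis weights [13, 4].

**Lemma 9** *For every positive function $g$ and every $c>0$, there is a function $q$ with $q=\max\{g,c\,w_q\}$.*

**Proof:** Let $v(x)$ be the vector of values at $x$ of a basis of $V$, and let $M_q=\sum_xv(x)v(x)^\top/q(x)$. Then $w_q(x)=v(x)^\top M_q^{-1}v(x)/q(x)$.

Minimize $\sum_xq(x)+c\log\det M_q$ over $q\ge g$. A minimum exists, because $M_q\succeq M_1/\max_xq(x)$ makes the objective tend to infinity with $\max_xq(x)$. The derivative in $q(x)$ is $1-c\,w_q(x)/q(x)$. At the minimum it is non-negative, and it vanishes wherever $q(x)>g(x)$. ∎

Let $A=1200\alpha$, and let $J$ be the largest integer with $2^{J+1}-1\le n$. The estimator starts from $g=\sum_iQ_i$ and runs rounds $j=0,\dots,J$. Round $j$ uses $m=2^j$ fresh points $X_1,\dots,X_m$ and has three steps.

1. Find $q=\max\{g,(A/m)w_q\}$ by Lemma 9, and set $u=w_q/m$.
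2. Compute $\widetilde P(x)=\frac1m\sum_{t=1}^m\Pi_q(x,X_t)\sqrt{q(x)/q(X_t)}$.
3. Pass $g'=\max\{\widetilde P,q/4\}$ to the next round as its $g$.

With the quantities of the last round, the output is
$$\widehat Q=\frac{q^*}Z,\qquad q^*=\max\{\widetilde P+64su,\ q/4\},\qquad Z=\sum_xq^*(x).$$

### 4.2 Upper Bound

We first study one round, conditionally on the earlier ones. Set $\tau=Ak/m$, so that $Au\le q$ and $\sum_xAu\le\tau$. Define
$$\xi=\widetilde P-P,\qquad R=\frac Pq,\qquad\bar R(x)=\sum_y\frac{\Pi_q(x,y)^2}{w_q(x)}R(y).$$
By (5), Jensen's inequality and the symmetry of $\Pi_q$, every convex function $\varphi$ satisfies
$$\sum_xu\,\varphi(\bar R)\le\sum_xu\,\varphi(R).\tag{6}$$
We measure the quality of $q$ and the size of the noise by
$$\Psi(q)=\sum_{x:\,P<q/2}q+\sum_{x:\,P>2q}P^\alpha q^{1-\alpha},\qquad W=\sum_xq\,\Big(\frac{8|\xi|}q\Big)^\alpha.$$

**Lemma 10** *At every point $x$,*
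$$\mathrm E\,e^{\theta\xi}\le\exp(\theta^2qu\bar R)\qquad\text{whenever }\theta^2\le A/(qu).\tag{7}$$
*Moreover, $\mathrm E\,W\le(\tau+\Psi(q))/3$.*

**Proof:** The value $\widetilde P(x)$ is a sum of $m$ independent copies of $Y=\frac1m\Pi_q(x,X)\sqrt{q(x)/q(X)}$, where $X\sim P$. Since $\Pi_q$ fixes $P/\sqrt q$, we have $m\,\mathrm EY=P(x)$. By the definition of $\bar R$, $m\,\mathrm EY^2=qu\bar R$. By (5),
$$Y^2\le q(x)u(x)\,\frac{u(X)}{q(X)}\le\frac{q(x)u(x)}A.$$
The inequality $e^z\le1+z+z^2$ for $|z|\le1$ now gives (7).

Apply (7) with $\theta^2=\alpha/(qu(1+\bar R))$, and use $|z|^\alpha\le(\alpha/e)^\alpha(e^z+e^{-z})$. This yields
$$\mathrm E|\xi|^\alpha\le2\big(\alpha qu(1+\bar R)\big)^{\alpha/2}.$$
Since $(Au/q)^{\alpha/2}\le Au/q$, it follows from (6) that
$$\mathrm E\,W\le2\Big(\frac{64\alpha}A\Big)^{\alpha/2}\sum_xAu\,(1+R)^{\alpha/2}.$$
The points with $R\le2$ contribute at most $3^{\alpha/2}\tau$ to the sum. Each other point contributes at most $qR^\alpha$, which is its term in $\Psi(q)$. The lemma follows from $2(192/1200)^{\alpha/2}\le1/3$. ∎

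The next lemma shows that the quality of $q$ improves as fast as the sample grows. Let $q_j$ and $\tau_j=Ak/2^j$ be the values of $q$ and $\tau$ in round $j$.

**Lemma 11** *For every round $j$, $\mathrm E\,\Psi(q_j)\le4\tau_j$.*

**Proof:** Passing from $g$ to $q=\max\{g,Au\}$ does not increase the second sum in $\Psi$, and adds at most $\sum Au$ to the first. Thus $\Psi(q)\le\Psi(g)+\tau$. The initial $g$ dominates $P$ and has mass $k$, so $\Psi(q_0)\le k+\tau_0\le4\tau_0$.

The terms of $\Psi(g')$ are of three kinds.

- If $P>2g'$, then $P\le2|\xi|$ and $g'\ge q/4$. The term is at most $\frac q4(8|\xi|/q)^\alpha$.
- If $P<g'/2$ and $g'=\widetilde P$, then $q/4\le g'\le2\xi$. The term obeys the same bound.
- If $P<g'/2$ and $g'=q/4$, the term is a quarter of the corresponding term of $\Psi(q)$.

Hence $\Psi(g')\le(\Psi(q)+W)/4$. By Lemma 10 and induction,
$$\mathrm E\,\Psi(q_{j+1})\le\tfrac13\,\mathrm E\,\Psi(q_j)+\tfrac1{12}\tau_j+\tau_{j+1}\le\big(\tfrac83+\tfrac16+1\big)\tau_{j+1}\le4\tau_{j+1}.\qquad∎$$

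To analyze the output, we need an elementary inequality.

**Lemma 12** *For $s\ge1$ and $y\ge1/2$, we have $y^{-s}\le\frac34+\frac14e^{4s(1-y)}$.*

**Proof:** The right side minus the left vanishes at $y=1$ and has derivative $s(y^{-s-1}-e^{4s(1-y)})$. The derivative is non-negative for $y\ge1$, since $1/y\ge e^{1-y}$. It is non-positive on $[1/2,1]$, since $1/y\le e^{2(1-y)}$ there and $2(s+1)\le4s$. ∎

These lemmas combine into the main result of the section.

**Theorem 13** *For any $k$ sources, any $\alpha\in[2,\infty)$, any $n\ge1$ and any $P\in\mathcal Q$, the estimator of Section 4.1 satisfies*
$$\mathrm E\,D_\alpha(P\|\widehat Q)\le C\,\frac{\alpha k}n,\qquad C=28800.$$

**Proof:** All quantities refer to the last round. By Lemmas 10 and 11, $\mathrm E\,\Psi(q)\le4\tau$ and $\mathrm E\,W\le5\tau/3$. With $G=\sum_xP\,(P/q^*)^s$,
$$D_\alpha(P\|\widehat Q)=\log Z+\frac1s\log G\le(Z-1)+\frac{G-1}s.\tag{8}$$

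*The normalization $Z$.* We have $q^*\le\widetilde P+64su+(q/4-\widetilde P)_+$. Since $|\xi|\le\frac q8+\frac q8(8|\xi|/q)^\alpha$,
$$(q/4-\widetilde P)_+\le q\,\mathbf 1[P<q/2]+\frac q8\Big(\frac{8|\xi|}q\Big)^\alpha.$$
As $\widetilde P$ is unbiased, summing over $x$ gives
$$\mathrm EZ\le1+\frac{64sk}m+\mathrm E\,\Psi(q)+\frac18\,\mathrm E\,W\le1+5\tau.$$

*The sum $G$.* Since $q^*\ge g'$, the points with $P>2q^*$ contribute at most $W/4$, by the first case in the proof of Lemma 11. The remaining contribution is $\sum_xPT$, where
$$T=(P/q^*)^s\,\mathbf 1[P\le2q^*]\le2^s.$$
Condition on the earlier rounds. If $P\le q/4$, then $T\le1$. Otherwise let $\theta=4s/P\le16s/q$. This value is allowed in (7), because $\sqrt{A/(qu)}\ge A/q$. Lemma 12 with $y=q^*/P$, the bound $q^*\ge P+\xi+64su$, and (7) give
$$\mathrm E\,T\le\tfrac34+\tfrac14\,\mathrm E\,e^{-\theta(\xi+64su)}\le\tfrac34+\tfrac14e^z,\qquad z=16\theta su\,(\bar R-4)_+.$$
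Using this bound when $z\le1$, and $T\le2^s$ when $z>1$, we obtain $\mathrm E\,T\le1+2^sz$. Since $Pz=64s^2u(\bar R-4)_+$, inequality (6) yields
$$\sum_xP\,\mathrm E\,T\le1+64s^2\sum_xu\,2^s(R-4)_+\le1+\frac{64s^2}A\,\Psi(q).$$
The last step uses $u\le q/A$ and $2^s(R-4)_+\le R^\alpha\mathbf 1[R>2]$. Removing the conditioning,
$$\mathrm E\,G\le1+\tfrac{256}{1200}s\tau+\tfrac5{12}\tau\le1+s\tau.$$
By (8), the risk is at most $6\tau$. Finally, $2^J\ge n/4$ gives $\tau\le4800\alpha k/n$. ∎

The estimate can stand in for the target at loss levels far below $1/n$. Take $\alpha=\max\{2,\log(1/\epsilon)\}$ and $n\ge10C\alpha k$. With probability at least $0.9$, $D_\alpha(P\|\widehat Q)\le1$. By Lemma 1, every hypothesis with loss at most $\epsilon$ on $\widehat Q$ then has loss at most $e^2\epsilon$ on $P$.

The upper bounds extend to densities on any measurable space. Those of Section 3 hold with the same proofs. For Theorem 13, let $U=\frac1k\sum_iQ_i$, and partition the space into finitely many cells on which each $Q_i/U$ varies by at most $\eta$. Run the estimator on the cells. Let $\bar P$ and $\widehat Q$ spread the true and estimated cell masses in proportion to $U$.

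Then $P\le\bar P+\eta U$. The function $(a,b)\mapsto a^\alpha b^{1-\alpha}$ is convex and homogeneous, hence subadditive, so
$$\int P^\alpha(\widehat Q+\eta U)^{1-\alpha}\le\int\bar P^\alpha\widehat Q^{1-\alpha}+\eta.$$
The output $(\widehat Q+\eta U)/(1+\eta)$ therefore has risk at most $C\alpha k/n+2\eta$, and we may take $\eta=1/n$.

### 4.3 Lower Bound

A standard hypercube argument shows that the dependence on all three parameters is optimal.

**Theorem 14** *There is a constant $c>0$ such that, for all $\alpha>1$, $k\ge2$ and $n\ge\alpha^2k$, there are $k$ sources for which every estimator has $\sup_{P\in\mathcal Q}\mathrm E\,D_\alpha(P\|\widehat Q)\ge c\,\alpha k/n$.*

**Proof:** By repeating a source, we may assume that $k$ is even. Let the sources be the point masses on $k$ points, grouped in pairs. Let $\delta=\frac14\sqrt{k/n}\le\frac1{4\alpha}$. The target gives masses $(1+\delta)/k$ and $(1-\delta)/k$ to the points of each pair, in an independent random order.

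Reversing one pair changes the law of the sample by relative entropy at most $16n\delta^2/(3k)=1/3$, hence by total variation at most $1/2$. So $\widehat Q$ fails to give strictly more mass to the heavier point of a given pair with probability at least $1/4$. When it fails, the ratio $\widehat Q/P$ lies outside $(1-\delta,1+\delta)$ at one point of the pair.

The convex function $\varphi(y)=y^{-s}-1+s(y-1)$ has $\varphi(1)=\varphi'(1)=0$, and $\varphi''\ge s\alpha/2$ on this interval. Thus $\varphi\ge s\alpha\delta^2/4$ outside it. If $F$ is the fraction of failed pairs, then
$$d_\alpha^s(P\|\widehat Q)=1+\sum_xP\,\varphi(\widehat Q/P)\ge1+\tfrac3{32}F\,s\alpha\delta^2.$$
Since $s\alpha\delta^2\le1$, we get $D_\alpha(P\|\widehat Q)\ge\frac3{64}F\alpha\delta^2$. The theorem follows from $\mathrm EF\ge1/4$. ∎

## 5 Conclusion

We determined the minimax loss for combining source hypotheses from an unlabeled target sample. Distribution weighted combinations remain optimal over the class of bounded convex losses, and Laplace's rule supplies their weights. The cost of sampling the target instead of knowing it is a change of Rényi order from $\alpha$ to $2-1/\alpha$, together with the factor $(n+k)/(n+1)$. When the target is a mixture, $k$ arbitrary components admit the same rate at every order as an alphabet of size $k$. We did not optimize the constant in Theorem 13. The optimal dependence on the confidence level, which is known for the relative entropy [5], is left open for $\alpha>1$.
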